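# Nearly Orthogonal Factorizations and Nearly Optimal Cholesky Modifications for Matrices with Small Separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric matrix factored as $A=XDX^T$ can be made positive definite by changing $D$. The quality of the change depends on the condition number of $X$, for which the usual pivoting strategies give only exponential bounds.

We show that for a matrix with a given separator tree, $X$ can be both nearly orthogonal and a product of sparse factors. For nonsingular $A$, with $\kappa_2(A)$ known approximately, and any $\tau>0$, we obtain a diagonal $D$ with $\kappa_2(X)\le e^\tau$. On bands and on regular grids in two and three dimensions, the work is $O(k^3)$ times that of band or nested dissection Cholesky, where $k=1+\tau^{-1}\ln\kappa_2(A)$. The resulting Cholesky modification is optimal in every unitarily invariant norm, up to a factor $1+\varepsilon$ and a term proportional to the tolerance. An example shows that methods following a prescribed tree can be forced to enlarge a front by a factor of order $k$.

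A variant computes, in product form, an orthonormal basis for the invariant subspace of an interval. Its cost is independent of the dimension of the subspace and polylogarithmic in the accuracy and in the spectral gap at the endpoints. All results assume exact arithmetic and charge $O(m^3)$ operations for a dense eigendecomposition of order $m$.

## 1 Introduction

A modified Cholesky algorithm replaces a real symmetric $n\times n$ matrix $A$ by a factored positive definite matrix $A+E$, usually to obtain a descent direction in Newton's method. Fang and O'Leary [7] compare ten such algorithms against four objectives.

**Objective 1.** A safely positive definite matrix is left unchanged.

**Objective 2.** Otherwise $E$ is nearly as small as possible.

**Objective 3.** The condition number of $A+E$ is under control.

**Objective 4.** The work is close to that of a Cholesky factorization.

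For a diagonal matrix and a tolerance $\delta>0$, one applies to each entry the function

$$\varphi(x)=\max\{|x|,\delta\}\ \ \text{(Type I)}\qquad\text{or}\qquad \varphi(x)=\max\{x,\delta\}\ \ \text{(Type II)}.$$

For general $A$, the corresponding ideal modification is

$$E_*=\varphi(A)-A. \tag{1}$$

If $A$ is dense, an eigendecomposition gives (1) for a constant multiple of the cost of Cholesky. If $A$ is sparse, it does not. On a square grid, for example, Cholesky takes $O(n^{3/2})$ operations, while the eigenvector matrix has $n^2$ entries.

This paper constructs a sparse substitute for the eigendecomposition. It is a congruence

$$A=XDX^T,\qquad D\ \text{diagonal},\qquad \kappa_2(X)\le e^\tau, \tag{2}$$

where $\tau>0$ is chosen by the user and $X$ is stored as a product of sparse matrices. The factorization is exact when $A$ has no eigenvalue in a chosen interval $(-\gamma,\gamma)$. Otherwise it has a backward error proportional to $\gamma$. Table 1 gives the cost for three standard patterns. No assumption is made about the values of the nonzero entries.

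Table 1: Orders of cost, with $k=1+\tau^{-1}\ln(\|A\|/\gamma)$.

| Pattern | Cholesky work | Work for (2) | Storage, or one solve |
|---|---|---|---|
| Half-bandwidth $b$ | $nb^2$ | $k^3nb^2$ | $k^2nb$ |
| Square grid | $n^{3/2}$ | $k^3n^{3/2}$ | $k^2n\log^3n$ |
| Cubic grid | $n^2$ | $k^3n^2$ | $k^2n^{4/3}$ |

For small $\tau$, an exact factorization (2) reveals every eigenvalue to relative accuracy about $\tau$ and gives a nearly best approximation of every rank. Replacing $D$ by $\varphi(D)$ meets Objectives 1–3 almost as well as (1) does. Objective 4 is met in the multiplicative sense of Table 1, which is weaker than the additive requirement for dense matrices in [7].

Throughout, $\|\cdot\|$ is the 2-norm. Eigenvalues $\lambda_i$ are in increasing order and singular values $\sigma_i$ in decreasing order. We work in exact arithmetic and count a dense symmetric eigendecomposition of order $m$ as $O(m^3)$ operations.

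Section 2 reviews earlier work. Section 3 constructs (2), and Section 4 derives the modified Cholesky algorithms. Section 5 proves a lower bound on the size of the fronts. Section 6 treats invariant subspaces, and Section 7 concludes.

## 2 Earlier Algorithms

### 2.1 Modified and Sparse Indefinite Factorizations

Moré and Sorensen [13] and Cheng and Higham [3] compute $PAP^T=LBL^T$ and apply $\varphi$ to the block diagonal matrix $B$. Their bounds for Objectives 2 and 3 contain $\kappa_2(LL^T)$. With the usual pivoting parameter, the bound on this quantity in [7] is $(4n^2-3n)\,3.781^{2n-2}$.

Fang and O'Leary first reduce $A$ to tridiagonal form. They then exploit the fact that a matrix with at most two off-diagonal nonzeros per column stays sparse under every pivot order. Wider bands and grids lack this property.

The multifrontal method of Duff and Reid [6] follows a tree chosen for sparsity and delays unacceptable pivots. It has no useful a priori bound on the number of delays. Druinsky, Carlebach and Toledo [5] compute the inertia with fill bounded by that of sparse QR. Solomonik [16] uses a tree decomposition to obtain factorizations over arbitrary fields. These methods do not aim at a nearly orthogonal factor. A factorization with well-conditioned outer factors and a diagonal middle factor is a *rank-revealing decomposition* in the sense of Demmel et al. [4].

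### 2.2 Spectral Methods

Automated multilevel substructuring [1] diagonalizes the substructures of a separator tree and discards high modes, in order to approximate one end of the spectrum.

Structured divide and conquer [17] gives an implicit eigendecomposition in nearly linear time when the bandwidth is small. For narrow bands, Table 1 is therefore no improvement. That approach carries all $n$ eigenvalues to the root and performs an update of rank $b$ there, at a cost of order $nb^2$ or more. This is $n^2$ on a square grid and $n^{7/3}$ on a cubic grid.

Rational approximation, as in [14], applies $|A|$ or a spectral projector to a vector through a few shifted factorizations, and inertia counts locate eigenvalues. For those tasks alone, these methods need fewer logarithmic factors than ours. They do not produce a factorization (2) or a compact basis for a large invariant subspace. Kressner and Šušnjara [12] compute spectral projectors of banded matrices in hierarchical form. Fishman and White [8] compress a given projector on a chain into local rotations. These two papers are the closest antecedents of Section 6.

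Our basic step groups nearby eigenvalues and isolates the part of each group that is coupled to a few given vectors. The idea comes from the proof of the Weyl–von Neumann theorem [11, Chapter X] and from deflation in rank-one updating [2]. In those settings the remaining coupling is neglected. In Section 3 we group on a logarithmic scale and eliminate this coupling, which preserves small eigenvalues to relative accuracy.

## 3 A New Approach via Nearly Orthogonal Congruence

### 3.1 Separator Trees

A *separator tree* for $A$ is a rooted tree with at most two children per node and levels $0,\dots,h-1$. Its nodes $t$ own nonempty sets $V_t$ that partition $\{1,\dots,n\}$. We require that $a_{ij}\ne0$ only if the owners of $i$ and $j$ coincide or one is an ancestor of the other.

Let $\ell(t)$ be the level of $t$, and let $\Omega_t$ be the set of indices owned by $t$ and its descendants. The *boundary* $\partial_t$ consists of the indices $j\notin\Omega_t$ with $a_{ij}\ne0$ for some $i\in\Omega_t$. These indices are owned by proper ancestors of $t$. Put

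$$f_t=|V_t|+|\partial_t|.$$

If $c$ is a child of $t$, then $\partial_c\subseteq V_t\cup\partial_t$. Multifrontal Cholesky on this tree takes $O(\sum_tf_t^3)$ operations.

### 3.2 The Algorithm

Choose $\tau>0$, a threshold $0<\gamma\le\|A\|$, and positive weights $w_0,\dots,w_{h-1}$ with $\sum_\ell1/w_\ell\le1$. Put $\tau_\ell=\tau/w_{\ell-1}$ for $\ell\ge1$, and $\tau_0=\tau$.

At level $\ell$ we divide the real line into *bins*. The central bin is $(-\gamma,\gamma)$. The others are the intervals

$$[\gamma e^{j\tau_\ell},\ \gamma e^{(j+1)\tau_\ell}),\qquad j=0,1,\dots,$$

and their negatives.

**Algorithm 1.** Set $H:=A$ and call all indices active. For $\ell=h-1,\dots,0$, perform the following steps at each node $t$ of level $\ell$. Each transformation is applied to $H$ as a congruence.

1. Let $M$ be the principal submatrix of $H$ on the active indices in $\Omega_t$. Let $C$ be the submatrix with the same rows and with columns $\partial_t$.
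2. Diagonalize $M$ orthogonally and group its eigenvalues by bin. This gives diagonal blocks $M_j$ of order $m_j$ and corresponding row blocks $C_j$.
3. Use a QR factorization of $C_j$ to rotate bin $j$ so that the first $\max\{m_j-|\partial_t|,0\}$ rows of $C_j$ vanish. Call these indices $N_j$ and the others $R_j$. Rotate within $N_j$ so that, in the partition $(N_j,R_j)$,
$$M_j=\begin{bmatrix}D_j&B_j^T\\B_j&S_j\end{bmatrix},\qquad C_j=\begin{bmatrix}0\\ *\end{bmatrix},$$
with $D_j$ diagonal.
4. In each noncentral bin, eliminate $B_j$ with the pivot block $D_j$. In the central bin, replace $B_j$ by zero.
5. Make the indices in all $N_j$ inactive. The indices in the $R_j$ are *delayed*.

After step 4, the rows $N_j$ contain only diagonal entries. To see this, note that each earlier transformation acted either inside $\Omega_t$ or on indices disjoint from $\Omega_t\cup\partial_t$. Thus the rows $\Omega_t$ of $H$ are still zero outside the columns $\Omega_t\cup\partial_t$, and $M$ and $C$ contain all nonzeros of the active rows.

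The root has empty boundary and delays nothing. The final $H$ is therefore a diagonal matrix $D$.

### 3.3 Analysis

The multipliers in step 4 are small because each noncentral $M_j$ is definite and well-conditioned. The first part of the next lemma is a form of the Kantorovich inequality.

**Lemma 1.** *Let $M$ be positive or negative definite, with $\kappa_2(M)\le e^{2\theta}$. Then for all $x$,*

$$\|Mx\|\,\|x\|\le\cosh\theta\ |x^TMx|. \tag{3}$$

*For any symmetric partition of $M$ into $2\times2$ blocks, $\|M_{21}M_{11}^{-1}\|\le\sinh\theta$.*

**Proof.** Assume that $M$ is positive definite, with extreme eigenvalues $a\le b$. Since $(M-aI)(bI-M)\succeq0$,

$$2\sqrt{ab}\,\|Mx\|\|x\|\le\|Mx\|^2+ab\|x\|^2\le(a+b)\,x^TMx.$$

This proves (3). For $x=(u,0)$ we have $|x^TMx|\le\|u\|\|M_{11}u\|$, so (3) gives

$$\|M_{11}u\|^2+\|M_{21}u\|^2\le\cosh^2\theta\,\|M_{11}u\|^2.$$

The second assertion follows. ■

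**Theorem 1.** *Let $A$ be real symmetric with a given separator tree, and let $k=1+\tau^{-1}\ln(\|A\|/\gamma)$. Algorithm 1 computes $X$ in product form and a diagonal $D$ such that $A=XDX^T+F$, with the following properties.*

1. *The singular values of $X$ lie in $[e^{-\tau/2},e^{\tau/2}]$.*
2. *$\|F\|\le he^\tau\gamma$. If $A$ has no eigenvalue in $(-\gamma,\gamma)$, then $F=0$.*
3. *A node $t$ of level $\ell\ge1$ delays at most $5kw_{\ell-1}|\partial_t|$ indices.*
4. *The work is $O(k^3\sum_tw_{\ell(t)}^3f_t^3)$. The storage is $O(k^2\sum_tw_{\ell(t)}^2f_t^2)$, as is the work to apply $X$, $X^{-1}$ or their transposes to a vector.*

**Proof.** *Part 1.* In a noncentral bin at level $\ell$, we have $\kappa_2(M_j)\le e^{\tau_\ell}$. Step 4 uses the factor

$$L_j=\begin{bmatrix}I&0\\B_jD_j^{-1}&I\end{bmatrix}.$$

By Lemma 1,

$$\|L_j^{\pm1}\|\le1+\sinh(\tau_\ell/2)\le e^{\tau_\ell/2}.$$

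Different bins and different nodes of one level use disjoint indices. Hence the combined factor $X_\ell$ of level $\ell$ is an orthogonal matrix times a direct sum of such $L_j$ and an identity, and $\|X_\ell^{\pm1}\|\le e^{\tau_\ell/2}$. At the root every $R_j$ is empty, so $X_0$ is orthogonal. Part 1 follows from $X=X_{h-1}\cdots X_0$ and $\sum_{\ell\ge1}\tau_\ell\le\tau$. The same bounds hold for every partial product.

*Part 2.* A block $B_j$ discarded in a central bin has norm at most $\gamma$. The blocks discarded at one level lie on disjoint index sets, so together they perturb $H$ by at most $\gamma$ in norm. Transforming back to the original coordinates multiplies this by at most $e^\tau$. Summing over the levels gives the bound on $F$.

Now suppose that $\sigma_{\min}(A)\ge\gamma$. We claim that nothing is discarded, and that the active submatrix of $H$ always has smallest singular value at least $\gamma$. Assume that this holds on arrival at a node. A nonzero vector $x$ supported on the set $N_j$ of the central bin would satisfy

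$$\|Hx\|=\|M_jx\|<\gamma\|x\|,$$

so that set is empty. The next active submatrix is then a Schur complement of an orthogonal transform of the present one. Its inverse is a principal submatrix of the inverse of that transform, so it has norm at most $1/\gamma$. The claim follows by induction.

*Part 3.* Discarding a central $B_j$ replaces $H$ by the direct sum of two complementary principal submatrices, which does not increase its norm. The congruences of level $\ell\ge1$ increase the norm by a factor of at most $e^{\tau_\ell}$. Hence $\|M\|\le e^\tau\|A\|$ at every node.

An occupied noncentral bin therefore has index

$$j\le\frac{\tau+\ln(\|A\|/\gamma)}{\tau_\ell}=kw_{\ell-1}.$$

At most $2kw_{\ell-1}+3\le5kw_{\ell-1}$ bins are occupied, and each delays at most $|\partial_t|$ indices.

*Part 4.* The matrix $M$ at $t$ involves $V_t$ and the indices delayed by at most two children. By part 3, its order is at most $11kw_{\ell(t)}f_t$. Both $M$ and $C$ are assembled from entries of $A$ and the delayed rows of the children. Steps 2–4 are dense operations on matrices of this size, and the local factor and its inverse can be stored densely. Summing over the nodes proves part 4. ■

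To obtain Table 1, we use standard nested dissection trees [9] and put the small weights on the levels that dominate the work.

For a band, $f_t=O(b)$ and $2^h=O(n/b)$. Take $w_\ell=(h-\ell)(h-\ell+1)$. The number of nodes decreases geometrically toward the root, which absorbs the weights in both sums.

For a regular grid in $d=2$ or $3$ dimensions with a fixed stencil,

$$f_t=O\big((n/2^{\ell(t)})^{1-1/d}\big),\qquad h=O(\log n).$$

Take $w_\ell=2\min\{(\ell+1)(\ell+2),h\}$. The sums of $f_t^3$ over a level decrease geometrically with $\ell$. So do the sums of $f_t^2$ when $d=3$. When $d=2$, the latter are $O(n)$ on each level.

We use Ostrowski's theorem [10, Theorem 4.5.9]: if $S$ is symmetric and $Y$ is nonsingular, then $\lambda_i(YSY^T)=\theta_i\lambda_i(S)$ with $\sigma_{\min}(Y)^2\le\theta_i\le\sigma_{\max}(Y)^2$.

**Corollary 1.** *Suppose that $A$ has no eigenvalue in $(-\gamma,\gamma)$.*

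1. *For every $i$, $e^{-\tau}\le\lambda_i(D)/\lambda_i(A)\le e^\tau$.*
2. *Let $D_r$ retain the $r$ entries of $D$ of largest magnitude. Then $\sigma_i(A-XD_rX^T)\le e^{2\tau}\sigma_{r+i}(A)$ for $1\le i\le n-r$.*
3. *With $|A|=(A^2)^{1/2}$, we have $e^{-\tau}|A|\preceq X|D|X^T\preceq e^\tau|A|$.*

**Proof.** Part 1 is Ostrowski's theorem. For part 2,

$$\sigma_i\big(X(D-D_r)X^T\big)\le e^\tau\sigma_{r+i}(D)\le e^{2\tau}\sigma_{r+i}(A).$$

For part 3, put $G=X|D|X^T$. Since $e^{-\tau}I\preceq X^TX\preceq e^\tau I$, both $A^2$ and $G^2$ lie between $e^{-\tau}XD^2X^T$ and $e^\tau XD^2X^T$. Thus

$$e^{-2\tau}A^2\preceq G^2\preceq e^{2\tau}A^2,$$

and the matrix square root preserves this order. ■

Part 3 is related to the bound of Slapničar and Veselić [15] for hyperbolic eigenvector matrices.

Large values of $\tau$ are also useful. Take $\gamma=\sigma_{\min}(A)$ and $\tau=\theta\ln\kappa_2(A)$, with $\theta>0$ fixed and $\kappa_2(A)>1$. On the patterns of Table 1, this gives $\kappa_2(X)\le\kappa_2(A)^\theta$ for a constant multiple of the Cholesky work.

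## 4 New Modified Cholesky Algorithms

Given $0<\varepsilon\le1$ and $0<\delta\le\|A\|$, run Algorithm 1 with

$$\tau=\varepsilon/9,\qquad\gamma=\tau\delta e^{-\tau}/h,$$

and set

$$A+E=X\varphi(D)X^T. \tag{4}$$

The cost is given by Theorem 1, with

$$k=O\Big(\varepsilon^{-1}\log\frac{2h\|A\|}{\varepsilon\delta}\Big).$$

The modification itself takes $O(n)$ operations.

For Type II, the matrix $E_*$ in (1) is optimal in a strong sense. If $A+E'\succeq\delta I$, then Weyl's monotonicity theorem gives

$$\sigma_i(E')\ge\max\{\delta-\lambda_i(A),0\}=\sigma_i(E_*)$$

for every $i$. Hence $E_*$ minimizes every unitarily invariant norm.

**Theorem 2.** *Let $A$ be real symmetric, possibly singular, with a given separator tree. For either type, the matrix (4) is positive definite and has the following properties.*

1. *$E=0$ whenever $\lambda_{\min}(A)\ge(1+\varepsilon)\delta$.*
2. *$\sigma_i(E)\le(1+\varepsilon)\sigma_i(E_*)+\varepsilon\delta$ for every $i$.*
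3. *$\lambda_{\min}(A+E)\ge\delta/(1+\varepsilon)$ and $\kappa_2(A+E)\le(1+\varepsilon)\,\kappa_2(A+E_*)$.*

**Proof.** Write $\lambda_i=\lambda_i(A)$, $\tilde\lambda_i=\lambda_i(A-F)$ and $d_i=\lambda_i(D)$. Theorem 1 and Ostrowski's theorem give

$$\|F\|\le\tau\delta,\qquad|\tilde\lambda_i-\lambda_i|\le\tau\delta,\qquad d_i=\theta_i\tilde\lambda_i,\qquad e^{-\tau}\le\theta_i\le e^\tau. \tag{5}$$

Under the hypothesis of part 1, we have $F=0$ and $d_i\ge\delta$ for all $i$. Hence $E=0$.

For part 2, put $\psi(x)=\varphi(x)-x$. This function is $\max\{0,\delta-x\}$ for Type II and $\max\{0,\delta-x,-2x\}$ for Type I. It is nonnegative and nonincreasing, with Lipschitz constant at most 2. Since $\delta-\theta x=\theta(\delta-x)+(1-\theta)\delta$, it satisfies

$$\psi(\theta x)\le e^\tau\psi(x)+\tau\delta\qquad\text{for }e^{-\tau}\le\theta\le e^\tau.$$

Now $E=X\psi(D)X^T-F$ and $\sigma_i(E_*)=\psi(\lambda_i)$. By (5),

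$$\sigma_i(E)\le e^\tau\psi(d_i)+\tau\delta\le e^{2\tau}\big(\psi(\lambda_i)+4\tau\delta\big).$$

Part 2 follows because $e^{2\tau}\le1+\varepsilon$ and $4\tau e^{2\tau}\le\varepsilon$.

For part 3, first note that $A+E\succeq e^{-\tau}\delta I$. The numbers $\varphi(d_i)$ and $\varphi(\tilde\lambda_i)$ differ by a factor of at most $e^\tau$. The same holds for $\varphi(\tilde\lambda_i)$ and $\varphi(\lambda_i)$, since both are at least $\delta$ and their difference is at most $\tau\delta$. By Ostrowski's theorem, the ordered eigenvalues of (4) and of $\varphi(A)$ therefore differ by a factor of at most $e^{3\tau}$. Finally, $e^{6\tau}=e^{2\varepsilon/3}\le1+\varepsilon$. ■

In particular, suppose that $A$ has a negative eigenvalue. For Type II, the 2-norm and Frobenius norm ratios $r_2$ and $r_F$ used in [7] are then at most $1+\varepsilon$, plus terms that vanish with $\delta$.

## 5 A Lower Bound on Delayed Pivots

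One might hope to remove the dependence of $k$ on $\kappa_2(A)$. We show that this is impossible for methods that follow a prescribed tree.

Consider a method that, while working in the subtree of $t$, changes basis only among the variables in $\Omega_t$ and eliminates some of them. Its pivots may update the boundary rows. Every pivot eliminated in the subtree gives a column of $X^{-T}$ supported in $\Omega_t$. If no such column exists, then all of $\Omega_t$ must be delayed.

**Theorem 3.** *For all integers $N,b\ge1$ and every $\tau>0$, there is a positive definite matrix $A$ of order $(N+1)b$ and half-bandwidth $b$ with*

$$\kappa_2(A)\le9N^2e^{10N\tau}$$

*and the following property. If $A=XDX^T$ with $D$ diagonal and $\kappa_2(X)\le e^\tau$, then no column of $X^{-T}$ is supported in the first $Nb$ coordinates.*

**Proof.** Put $\alpha_i=e^{-10i\tau}$ for $i=1,\dots,N$, and let

$$A_0=\begin{bmatrix}\Lambda&c\\c^T&N+1\end{bmatrix},\qquad\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_N),\qquad c_i=\sqrt{\alpha_i}.$$

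The Schur complement of $\Lambda$ equals 1. Hence $A_0$ is positive definite and $\|A_0\|\le\operatorname{trace}A_0\le2N+1$. Moreover,

$$A_0^{-1}=(\Lambda^{-1}\oplus0)+vv^T,\qquad v=(-\Lambda^{-1}c,\,1),$$

so $\|A_0^{-1}\|\le(N+2)e^{10N\tau}$. This gives the stated bound on the condition number.

Householder reduction, started at the last row, makes $A_0$ tridiagonal by an orthogonal transformation of its first $N$ coordinates. The Kronecker product of the result with $I_b$ has half-bandwidth $b$. The transformation does not affect the property claimed, so it suffices to prove that property for $A=A_0\otimes I_b$.

A column $z$ of $X^{-T}$ satisfies $Az=d\,XX^Tz$, where $d>0$ is the corresponding entry of $D$. Applying (3) to $XX^T$ gives

$$\|Az\|\|z\|\le\cosh\tau\ z^TAz. \tag{6}$$

Suppose that $z=(z_1,\dots,z_N,0)$ with $z_i\in\mathbb R^b$. Put $y_i=\sqrt{\alpha_i}\,z_i$, and scale $z$ so that $z^TAz=\sum_i\|y_i\|^2=1$. Then

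$$\|z\|^2=\sum_i\frac{\|y_i\|^2}{\alpha_i},\qquad\|Az\|^2=\sum_i\alpha_i\|y_i\|^2+\Big\|\sum_iy_i\Big\|^2.$$

Squaring (6) and subtracting 1 gives

$$\sum_{i,j}\|y_i\|^2\|y_j\|^2\big(\cosh(10(i-j)\tau)-1\big)+\|z\|^2\Big\|\sum_iy_i\Big\|^2\le\sinh^2\tau. \tag{7}$$

For an integer $m$,

$$\cosh(10m\tau)-1=2\sinh^2(5m\tau)\ge50m^2\sinh^2\tau.$$

The first term of (7) therefore shows that some index $i$ satisfies $\sum_j(i-j)^2\|y_j\|^2\le1/50$. For this index, $\|y_i\|^2\ge49/50$, and the Cauchy–Schwarz inequality gives

$$\sum_{j\ne i}\|y_j\|\le\sqrt{\pi^2/150}<0.26.$$

Hence $\|\sum_jy_j\|^2>1/2$. Since $\|z\|^2\ge e^{10\tau}$, the second term of (7) exceeds $\sinh^2\tau$, a contradiction. ■

The first $Nb$ coordinates have a boundary of size $b$. When $N\tau\ge\ln(3N)$, we have $\ln\kappa_2(A)\le12N\tau$. The number of indices delayed there is then

$$Nb\ \ge\ \frac{b\,\ln\kappa_2(A)}{12\,\tau}.$$

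This matches part 3 of Theorem 1 up to a constant and the level weight, for small and for large $\tau$. It bounds the size of a front. It is not a lower bound on arithmetic, and it does not cover methods that choose the tree from the entries of $A$.

## 6 Invariant Subspaces to High Accuracy

Theorem 3 shows that accuracy $\tau$ in a full diagonalization can require fronts proportional to $1/\tau$. Splitting the spectrum at the ends of one interval needs only a logarithmic dependence on the accuracy.

**Theorem 4.** *Let $A$ be real symmetric with a given separator tree. Let $0<\gamma\le\|A\|$ and $0<\zeta<1$. Let $\mu_1<\mu_2$ lie in $[-2\|A\|,2\|A\|]$, each at distance at least $\gamma$ from the spectrum of $A$. Let $\Pi$ be the spectral projector of $A$ for $(\mu_1,\mu_2)$, and put*

$$K=\log^2\frac{2n\|A\|}{\gamma\zeta}.$$

*In $O(K^3\sum_tf_t^3)$ operations one can compute an orthogonal matrix $Q$ in product form, and a subset $Q_1$ of its columns, such that*

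$$\|\Pi-Q_1Q_1^T\|_F\le\zeta.$$

*The storage, and the work to apply $Q$ or $Q^T$ to a vector, are $O(K^2\sum_tf_t^2)$.*

**Proof.** Put

$$\kappa=\frac{\|A\|}\gamma,\qquad\eta=\frac\gamma{2h},\qquad p=\Big\lceil\log_3\frac{2nh\kappa}\zeta\Big\rceil,\qquad\rho(x)=\min_i|x-\mu_i|.$$

We change Algorithm 1 so that it maintains the following invariant. After $s$ levels, $\|H\|\le\|A\|$, and every eigenvalue $\lambda$ of $H$ satisfies $\rho(\lambda)\ge g$, where $g=\gamma-s\eta$. Consider the next level, and put $g'=g-\eta\ge\gamma/2$.

*The bins.* At a node $t$, at most $|\partial_t|$ eigenvalues of $M$ lie in $(\mu_i-g,\mu_i+g)$. Otherwise their eigenvectors would span a nonzero $x$ with $C^Tx=0$ and $\|(H-\mu_iI)x\|<g\|x\|$. We delay the corresponding indices for both values of $i$.

We group each remaining eigenvalue $\lambda$ by three data: its nearest endpoint, the side of that endpoint on which it lies, and the number $\omega\in\{\eta,2\eta,4\eta,\dots\}$ for which

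$$\omega\le\rho(\lambda)-g'<2\omega.$$

There are at most $4(1+\log_2(6h\kappa))$ such bins. The eigenvalues in bin $j$ span an interval $I_j$ of length at most $\omega_j$, on which $\rho\ge g'+\omega_j$.

*The step.* Let $\mathcal K_q$ be the span of the columns of $C_j,M_jC_j,\dots,M_j^{q-1}C_j$. Choose a subspace $R_j\supseteq\mathcal K_{p+1}$ of dimension $\min\{m_j,(p+1)|\partial_t|\}$. Let $N_j$ be its orthogonal complement in the bin. Rotate to these subspaces, discard the coupling $\Delta_j$ between them, and make $N_j$ inactive.

Let $\Delta$ be the sum of the $\Delta_j$ over all bins and nodes of the level, and put $H'=H-\Delta$. This matrix is a direct sum of principal submatrices of the rotated $H$, so $\|H'\|\le\|A\|$. Each node delays $O(K|\partial_t|)$ indices, since $h\le n$. The cost bounds follow as in Theorem 1.

*Decay.* Call bin $j$ *far* from $\lambda$ if $\operatorname{dist}(\lambda,I_j)\ge\omega_j$. Let $y$ be a unit eigenvector of $H$ or of $H'$, with eigenvalue $\lambda$. We claim that for any collection $\mathcal B$ of bins far from $\lambda$,

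$$\Big\|\sum_{j\in\mathcal B}\Delta_jy\Big\|\le3^{-p}\|A\|. \tag{8}$$

Let $y_j$ be the component of $y$ in bin $j$. Let $\tilde M$ be $M_j$ or $M_j-\Delta_j$, according as $y$ belongs to $H$ or to $H'$. In both cases the spectrum of $\tilde M$ lies in $I_j$. The eigenvalue equation reads $(\lambda I-\tilde M)y_j=v$, with $v$ in the range of $C_j$.

Let $c$ be the midpoint of $I_j$, and put $T=(\tilde M-cI)/(\lambda-c)$. Then $\|T\|\le1/3$, and

$$y_j=\frac1{\lambda-c}\sum_{i=0}^{p-1}T^iv+T^py_j.$$

Both $\mathcal K_p$ and $M_j\mathcal K_p$ lie in $R_j$, so $\Delta_j$ vanishes on $\mathcal K_p$. It follows that, for either choice of $\tilde M$, the sum above lies in $\mathcal K_p$. Hence

$$\|\Delta_jy\|\le3^{-p}\|A\|\|y_j\|.$$

The bins are mutually orthogonal, which gives (8).

*The invariant.* Suppose that $H'$ has an eigenvalue $\lambda$ with $\rho(\lambda)<g'$, and let $y$ be a unit eigenvector. Every bin is far from $\lambda$. By (8),

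$$\|(H-\lambda I)y\|\le3^{-p}\|A\|\le\eta.$$

Then $H$ has an eigenvalue at which $\rho<g$, a contradiction. So the invariant is preserved.

*The projector.* Let $(\lambda,y)$ and $(\lambda',y')$ be unit eigenpairs of $H$ and $H'$, with exactly one of $\lambda,\lambda'$ in $(\mu_1,\mu_2)$. An endpoint lies between the two eigenvalues, so $|\lambda-\lambda'|\ge\gamma$. Every bin is far from whichever eigenvalue lies on the opposite side of that endpoint. Split the bins accordingly and apply (8) to each part. Since $(\lambda-\lambda')\,y'^Ty=y'^T\Delta y$, we obtain

$$|y'^Ty|\le2\kappa\,3^{-p}.$$

Fix orthonormal eigenbases of $H$ and $H'$. The squared Frobenius distance between their spectral projectors is the sum of $|y'^Ty|^2$ over all pairs of this kind. There are at most $n^2$ such pairs, so the distance is at most $2n\kappa3^{-p}\le\zeta/h$.

Let $Q$ be the product of all the rotations. After the root, $H$ is a direct sum of blocks on the subspaces $N_j$, each with spectrum in its interval $I_j$. Let $Q_1$ consist of the columns belonging to those $N_j$ with $I_j\subset(\mu_1,\mu_2)$. In the original coordinates, the final spectral projector is $Q_1Q_1^T$. Summing the errors over the $h$ levels completes the proof. ■

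For nonsingular $A$, the interval $(-2\|A\|,0)$ gives an orthonormal basis of the whole negative eigenspace, to accuracy $\zeta$. On a square grid this takes $O(K^3n^{3/2})$ operations and $O(K^2n\log n)$ storage, even when the subspace has dimension $n/2$.

If an endpoint may be moved, no gap needs to be known. A point drawn uniformly from an interval of length $a$ is at distance at least $a\theta/(2n)$ from the spectrum with probability at least $1-\theta$.

## 7 Concluding Remarks

1. On bands and regular grids, a nonsingular symmetric matrix with polynomially bounded condition number has a congruence to diagonal form with $\kappa_2(X)\le2$. Its cost is $O(\log^3n)$ times the Cholesky work.

2. The same construction gives Type-I and Type-II modifications whose size and conditioning nearly match those obtained from an eigendecomposition. The multiplicative constants in Theorem 2 do not depend on $n$.

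3. For a prescribed tree, the number of delayed pivots per boundary variable can be forced to be of order $\ln\kappa_2(A)/\ln\kappa_2(X)$. Algorithm 1 attains this order, apart from the level weights.

4. The factor $X$ is not triangular, and $E$ is in general dense and known only implicitly. We have not carried out a rounding error analysis or numerical experiments, and the factors $k^3$ and $K^3$ may be large in practice. They arise from treating each enlarged front as dense. Whether the exact congruence of Theorem 1 can be computed with work linear in $k$ is left open.

## References

[1] J. K. Bennighof and R. B. Lehoucq. An automated multilevel substructuring method for eigenspace computation in linear elastodynamics. *SIAM J. Sci. Comput.*, 25:2084–2106, 2004.

[2] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen. Rank-one modification of the symmetric eigenproblem. *Numer. Math.*, 31:31–48, 1978.

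[3] S. H. Cheng and N. J. Higham. A modified Cholesky algorithm based on a symmetric indefinite factorization. *SIAM J. Matrix Anal. Appl.*, 19:1097–1110, 1998.

[4] J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić, and Z. Drmač. Computing the singular value decomposition with high relative accuracy. *Linear Algebra Appl.*, 299:21–80, 1999.

[5] A. Druinsky, E. Carlebach, and S. Toledo. Wilkinson's inertia-revealing factorization and its application to sparse matrices. arXiv:1511.08547.

[6] I. S. Duff and J. K. Reid. The multifrontal solution of indefinite sparse symmetric linear equations. *ACM Trans. Math. Software*, 9:302–325, 1983.

[7] H.-r. Fang and D. P. O'Leary. Modified Cholesky algorithms: a catalog with new approaches. Technical Report CS-TR-4807, University of Maryland, 2006.

[8] M. T. Fishman and S. R. White. Compression of correlation matrices and an efficient method for forming matrix product states of fermionic Gaussian states. *Phys. Rev. B*, 92:075132, 2015.

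[9] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10:345–363, 1973.

[10] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.

[11] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[12] D. Kressner and A. Šušnjara. Fast computation of spectral projectors of banded matrices. *SIAM J. Matrix Anal. Appl.*, 38:984–1009, 2017.

[13] J. J. Moré and D. C. Sorensen. On the use of directions of negative curvature in a modified Newton method. *Math. Programming*, 16:1–20, 1979.

[14] Y. Nakatsukasa and R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions. *SIAM Rev.*, 58:461–493, 2016.

[15] I. Slapničar and K. Veselić. A bound for the condition of a hyperbolic eigenvector matrix. *Linear Algebra Appl.*, 290:247–255, 1999.

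[16] E. Solomonik. Sparse LDL, LU, and inverse butterfly factorization via tree decomposition. arXiv:2504.20305.

[17] J. Vogel, J. Xia, S. Cauley, and V. Balakrishnan. Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions. *SIAM J. Sci. Comput.*, 38:A1358–A1382, 2016.
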